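# A Sharp Complexity Threshold for the Global Solution of Unregularized Sparse Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of globally solving a tracking problem for a semilinear heat equation with box constraints, an $L^1$ control cost of weight $\mu$, and no Tikhonov term. The equation is fixed, with efficiently computable data, and the target ranges over a ball of $L^3$. Let $\Lambda$ be the maximum of $|f''|$ over the reachable values of the state, where $f$ is the nonlinearity. If $\mu\Lambda<1$, an $\varepsilon$-optimal control can be computed in time polynomial in $1/\varepsilon$ and the length of the input. If $\mu|f''(0)|<1<\mu\Lambda$, the space dimension is two or three, and the ball is large enough, this is impossible unless $\mathsf P=\mathsf{NP}$.

**Keywords:** Optimal Control, Sparse Controls, Semilinear Parabolic Equations, Global Optimization, Computational Complexity

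**MSC 2020:** 49M25, 49K20, 68Q17, 90C26

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be an open convex polytope, and set $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We ask whether one can efficiently compute global solutions of

$$\min_{u\in U_{\rm ad}}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\mu\|u\|_{L^1(Q)}.\tag{P}$$

Here $\mu\ge0$, $U_{\rm ad}=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\}$ with $u_{\min}<0<u_{\max}$, and $y_u$ solves

$$\partial_ty-\Delta y+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{1.1}$$

The regularity and computability assumptions on the data are given in Sections 2 and 3.

Casas and Mateos [4] analyzed the finite element approximation of (P). Their convergence theorem concerns global discrete solutions or suitably selected local ones. Their error estimates require the discrete solution to cost no more than the projection of the unknown continuous one; see [4, (4.1) and Remark 1]. Since (P) is not convex, a descent method guarantees neither property. This leaves open whether such solutions can be computed at reasonable cost.

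We show that the answer depends on the sparsity parameter. Define

$$Y=\{y_u(x,t):u\in U_{\rm ad},\ (x,t)\in\bar Q\},\qquad\Lambda=\max_{s\in Y}|f''(s)|.$$

The endpoints of the interval $Y$ are found by solving (1.1) for $u=u_{\min}$ and $u=u_{\max}$. We fix all the data except the target, which ranges over a ball of $L^3(Q)$.

* If $\mu\Lambda<1$, then on every ball (P) can be solved globally to accuracy $\varepsilon$ in polynomial time (Theorem 3.2). No second-order condition or structural assumption on the adjoint state is needed.
* If $d\in\{2,3\}$ and $\mu|f''(0)|<1<\mu\Lambda$, then on all sufficiently large balls the same task is NP-hard (Theorem 4.1).

Thus, for $d\in\{2,3\}$ and $f''(0)=0$, in particular for odd $f$, the transition occurs exactly at $\mu=1/\Lambda$. For instance, the threshold is $1/6$ when $f(y)=y^3$, $|u|\le1$ and $\|y_0\|_\infty=1$. We do not treat $\mu\Lambda=1$, the case $\mu|f''(0)|\ge1$, or hardness for $d=1$.

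There are few results on global solutions of such problems. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality in Tikhonov-regularized elliptic problems when the adjoint state is small. Pighin [12] showed that global solutions need not be unique. Houska and Chachuat [7] give a complete search method in Hilbert space with finite run time, and McCormick lower bounds for bilinear problems are studied in [9, 13]. The sign of $1-\varphi f''(y)$, where $\varphi$ is the adjoint state, is known to govern the existence of singular arcs; see Mazari-Fouquer and Nadin [10]. We know of no published result that locates a complexity threshold for a problem of this type.

Several ideas are borrowed. Our algorithm combines enumeration of the nonconvex directions, as in Vavasis [15], with the generalized conditional gradient method [2]. The step specific to (P) is Theorem 2.2, by which finitely many directions suffice below the threshold. The hardness proof uses the geometric independent set problem of Clark, Colbourn and Johnson [5]. Encoding that problem by a rapidly decaying repulsion is also the idea of [11]. Our task is to produce such an interaction from a fixed equation by choosing only the target, however small $\mu\Lambda-1$ is.

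## 2 Properties of the Continuous Problem

The following hypotheses hold throughout.

**(A1)** $f\in C^2(\mathbb R)$, $f''$ is locally Lipschitz, and $f'$ is bounded below.

**(A2)** $y_0\in H_0^1(\Omega)$ is Hölder continuous on $\bar\Omega$, and $y_d\in L^3(Q)$.

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and omit the index if $p=2$. The adjoint state $\varphi_u$ solves

$$-\partial_t\varphi-\Delta\varphi+f'(y_u)\varphi=y_u-y_d\ \text{ in }Q,\qquad\varphi=0\ \text{ on }\Sigma,\qquad\varphi(T)=0.$$

We recall some facts from [4, Section 2]. For $u\in U_{\rm ad}$ and $y_d$ in a ball of $L^3(Q)$, the functions $y_u$ and $\varphi_u$ are uniformly bounded in $H^{2,1}(Q)\cap C^{\beta,\beta/2}(\bar Q)$ for some $\beta>0$. Weak* convergence of controls implies uniform convergence of states. Problem (P) has a solution, and we denote its optimal value by $J^*$. The comparison principle gives $Y=[\min y_{u_{\min}},\max y_{u_{\max}}]$.

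Let $S$ be the solution operator of $\partial_t-\Delta$ with zero initial and boundary values. For $u,v\in U_{\rm ad}$, the difference $z=y_v-y_u$ solves

$$\partial_tz-\Delta z+bz=v-u\tag{2.1}$$

with a uniformly bounded coefficient $b$. In particular, $|z|\le CS|v-u|$.

**Lemma 2.1.** *Let $u,v\in U_{\rm ad}$, $z=y_v-y_u$ and $R_f=f(y_v)-f(y_u)-f'(y_u)z$. Then $|R_f|\le\frac\Lambda2z^2$ and*

$$J(v)-J(u)=\int_Q\Big[\varphi_u(v-u)+\mu|v|-\mu|u|+\frac12z^2-\varphi_uR_f\Big].\tag{2.2}$$

*Proof.* The bound is Taylor's formula. Since $\partial_tz-\Delta z+f'(y_u)z=v-u-R_f$, the adjoint equation gives $\int_Q(y_u-y_d)z=\int_Q\varphi_u(v-u-R_f)$. Now expand the square in $J(v)$. □

For $s\in[u_{\min},u_{\max}]$, define pointwise in $Q$

$$\ell_u(s)=\varphi_us+\mu|s|-\min_{u_{\min}\le s'\le u_{\max}}(\varphi_us'+\mu|s'|)\ge0,$$

and set $\Psi(u)=\int_Q\ell_u(u)$. The gap $\Psi(u)$ vanishes exactly at stationary controls. For a convex problem it would bound $J(u)-J^*$. Below the threshold, a similar bound holds up to finitely many averages of the state.

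**Theorem 2.2.** *Suppose that $\mu\Lambda<1$ and $R>0$. There are $K>0$ and a finite partition of $Q$ into convex polytopes such that*

$$J(v)\ge J(u)-2\Psi(u)-K\|P(y_v-y_u)\|^2\tag{2.3}$$

*for all $u,v\in U_{\rm ad}$ and all targets with $\|y_d\|_3\le R$. Here $P$ is the $L^2$ projection onto the functions that are constant on each cell. Every sufficiently fine partition can be used, with $K$ depending on it.*

*Proof.* Put $c=(1-\mu\Lambda)/8$ and choose $\delta>0$ with $\delta\Lambda\le2c$. Let $z=y_v-y_u$ and $E=\{|\varphi_u|>\mu+2\delta\}$. Outside $E$ we have $\frac12z^2-\varphi_uR_f\ge2cz^2$. Hence (2.2) gives

$$J(v)-J(u)\ge\int_Q\ell_u(v)-\Psi(u)+2c\|z\|^2-C_0\int_Ez^2.\tag{2.4}$$

By the uniform Hölder bound on $\varphi_u$, there is a smooth function $0\le\chi\le1$ that equals $1$ on $E$, vanishes where $|\varphi_u|\le\mu+\delta$, and is bounded in $C^2(\bar Q)$ independently of $u$ and $y_d$. Where $\chi>0$, the function $\ell_u$ is monotone with slope at least $\delta$ in absolute value. Therefore

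$$\delta\chi|v-u|\le\ell_u(v)+\ell_u(u).$$

By (2.1), $\chi z=z'+z''$, where

$$z'=S(\chi(v-u)),\qquad z''=S\big((\partial_t\chi+\Delta\chi-b\chi)z-2\operatorname{div}(z\nabla\chi)\big).$$

The operator $S$ is bounded in $L^1(Q)$, so

$$C_0\int_Ez^2\le C_0\int_Q(z'+z'')z\le C_1\|z\|_\infty\Big(\int_Q\ell_u(v)+\Psi(u)\Big)+C_0\int_Qz''z.\tag{2.5}$$

The norm of $z''$ in $L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ is at most $C\|z\|$. This space is compactly embedded in $L^2(Q)$, and the functions $z$ are uniformly Hölder continuous. Thus every sufficiently fine partition satisfies, uniformly in $u,v,y_d$,

$$C_0\|z''-Pz''\|\le\frac c2\|z\|,\qquad C_1\|z-Pz\|_\infty\le\frac12.$$

Fix such a partition. Then

$$C_0\int_Qz''z\le\frac c2\|z\|^2+C\|z\|\|Pz\|\le c\|z\|^2+C\|Pz\|^2.$$

If $C_1\|Pz\|_\infty\le\frac12$, then $C_1\|z\|_\infty\le1$, and (2.3) follows from (2.4) and (2.5). Otherwise $\|Pz\|$ is bounded below by a positive constant, because $P$ has finite rank. Then $C_0\|z\|^2\le K\|Pz\|^2$ for large $K$, and (2.3) follows from (2.4). □

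## 3 Numerical Solution Below the Threshold

### 3.1 The Computational Problem

From now on we also assume the following.

**(A3)** The vertices of $\Omega$ and the numbers $T,\mu,u_{\min},u_{\max}$ are rational. On bounded sets, $y_0,f,f',f''$ can be evaluated at rational points with error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of the argument.

A *step function* takes a rational constant value on each cell of a finite partition of $Q$ into convex polytopes with rational vertices.

**Definition 1.** Problem (P) is *solvable in polynomial time on the ball of radius $R$* if there is an algorithm with the following property. Given a step function $y_d$ with $\|y_d\|_3\le R$ and an integer $1/\varepsilon$, it returns a step function $u\in U_{\rm ad}$ with $J(u)\le J^*+\varepsilon$. Its number of bit operations is polynomial in $1/\varepsilon$ and the length of the description of $y_d$.

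The algorithm and the polynomial may depend on $R$ and on the fixed data.

**Lemma 3.1.** *For step functions $u\in U_{\rm ad}$ and $y_d$, the latter in a fixed ball of $L^3(Q)$, one can compute $J(u)$ and uniform step function approximations of $y_u$ and $\varphi_u$, all with error $\varepsilon$, in polynomial time. The mesh of these approximations depends only on $\varepsilon$.*

*Proof.* Use linear finite elements on uniform refinements of a rational triangulation, and the implicit Euler scheme with $\tau$ proportional to $h$. By [4, Lemmas 3.1 and 4.4], the uniform errors of the state and the adjoint state are at most $C|\log h|\log^2(T/\tau)(h^\beta+\tau^{\beta/2})$. The target enters these bounds only through its norm. Hence a mesh of polynomial size suffices.

Since the states are bounded, $f$ may be truncated to a globally Lipschitz function. For small $\tau$, each time step is then solved by a contraction, and the scheme is stable in $L^2(\Omega)$. Quadrature, iteration and rounding errors therefore only need to be polynomially small. Finally, sample the discrete solutions on the cells of the mesh. □

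### 3.2 A Polynomial Time Algorithm

**Theorem 3.2.** *Under* (A1)–(A3), *if $\mu\Lambda<1$, then* (P) *is solvable in polynomial time on the ball of any radius $R$. The algorithm solves $O(\varepsilon^{-N/2-2})$ state and adjoint equations, where $N$ depends only on $R$ and the fixed data.*

*Proof.* Take $P$ and a rational $K$ from Theorem 2.2 for the radius $R+1$, using a rational partition with $N$ cells. For $g$ in the range of $P$, define

$$J_g(u)=J(u)+K\|Py_u-g\|^2.$$

*Step 1: the gap controls $J_g$.* Given $u$, let $\tilde J,\tilde\varphi_u,\tilde\ell_u,\tilde\Psi$ correspond to the target $\tilde y_d=y_d-2K(Py_u-g)$. Expanding the squares gives

$$J_g(v)-J_g(u)=\tilde J(v)-\tilde J(u)+K\|P(y_v-y_u)\|^2.\tag{3.1}$$

If $J_g(u)\le J^*+\eta$, then $K\|Py_u-g\|^2\le\eta$. Fix $\eta>0$ so small that this implies $\|\tilde y_d-y_d\|_3\le1$. Then (2.3) and (3.1) yield

$$J_g(u)\le\inf J_g+2\tilde\Psi(u)\qquad\text{whenever }J_g(u)\le J^*+\eta.\tag{3.2}$$

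*Step 2: starting points.* The set $\{(y_u,\|u\|_1):u\in U_{\rm ad}\}$ is precompact in $L^2(Q)\times\mathbb R$. Hence there is a finite set $\mathcal N\subset U_{\rm ad}$ of step functions such that each $u\in U_{\rm ad}$ has some $u^0\in\mathcal N$ with

$$J(u^0)+2K\|y_{u^0}-y_u\|^2\le J(u)+\eta/2$$

for all targets in the ball.

Let $\varepsilon\le\eta/4$. Choose a bounded rational grid of $O(\varepsilon^{-N/2})$ functions $g$ such that each $Py_u$ satisfies $K\|Py_u-g\|^2\le\varepsilon$ for one of them. Applying both choices to a solution of (P), we obtain a pair $(g,u^0)$ with

$$\inf J_g\le J^*+\varepsilon,\qquad J_g(u^0)\le J^*+\eta.\tag{3.3}$$

*Step 3: iteration.* For every pair $(g,u^0)$, repeat the following, starting at $u=u^0$. Compute an approximation $\hat\varphi$ of $\tilde\varphi_u$, and let $v$ minimize $\hat\varphi v+\mu|v|$ pointwise over $\{u_{\min},0,u_{\max}\}$. Since $\tilde\ell_u(v)\le(u_{\max}-u_{\min})|\hat\varphi-\tilde\varphi_u|$, we can ensure that $\int_Q\tilde\ell_u(v)\le\varepsilon$. By (2.2), (3.1) and the convexity of $|\cdot|$,

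$$J_g(u+s(v-u))\le J_g(u)-s(\tilde\Psi(u)-\varepsilon)+C_2s^2\qquad(0\le s\le1)$$

for a fixed integer $C_2\ge1$. Replace $u$ by $u+s(v-u)$ with $s=\varepsilon/(2C_2)$.

Consider a pair satisfying (3.3). As long as $J_g(u)>J^*+5\varepsilon$, (3.2) gives $\tilde\Psi(u)\ge2\varepsilon$, and the step decreases $J_g$ by at least $\varepsilon^2/(4C_2)$. In particular, (3.2) remains applicable. Within $\lceil4C_2\eta/\varepsilon^2\rceil$ steps, some iterate therefore satisfies $J(u)\le J_g(u)\le J^*+5\varepsilon$.

Run this many steps for each pair, evaluate $J$ at all iterates with error $\varepsilon$, and return the best one. It is $7\varepsilon$-optimal. The iterates of a run live on a common partition, and their bit length grows polynomially. Lemma 3.1 completes the proof. □

The exponent $N$ may be large, and we make no claim of practical efficiency.

## 4 Hardness Above the Threshold

**Theorem 4.1.** *Assume* (A1)–(A3), *$d\in\{2,3\}$ and $\mu|f''(0)|<1<\mu\Lambda$. There is $R_0>0$ such that, if* (P) *is solvable in polynomial time on a ball of radius $R\ge R_0$, then $\mathsf P=\mathsf{NP}$.*

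These hypotheses hold throughout the section. We first steer the state to a point where $\mu|f''(y)|$ is slightly larger than $1$. Near that point, small changes of the adjoint state determine the sign of $1-\varphi f''(y)$. We use this to create small actuators that prefer to be either on or off and that repel their neighbors.

### 4.1 A Reference Control

For $t_1\in(0,T)$, write $Q_1=\Omega\times(0,t_1)$ and $Q_2=\Omega\times(t_1,T)$.

**Lemma 4.2.** *There are rational times $0<t_1<t_0<T$, rational points $x',x''\in\Omega$, a control $\bar u\in U_{\rm ad}$ vanishing on $Q_2$, and $\varphi_1\in C^3(\bar Q)$ vanishing on $Q_2$ and near $\Sigma$, with the following properties. Setting $\bar y=y_{\bar u}$ and $a=f''(\bar y)$, we have*

$$\mu|a(x',t_0)|<1<\mu|a(x'',t_0)|.\tag{4.1}$$

*Moreover, for all $u\in U_{\rm ad}$, with $z=y_u-\bar y$ and the corresponding remainder $R_f$,*

$$J_1(u):=\int_{Q_1}\Big[\varphi_1(u-\bar u)+\mu|u|-\mu|\bar u|+\frac12z^2-\varphi_1R_f\Big]\ge0.\tag{4.2}$$

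*Proof.* Choose $s_*$ strictly between $0$ and an endpoint of $Y$ with $\mu|f''(s_*)|>1$. We assume $s_*>0$. In the other case, replace $u_{\max}$ by $u_{\min}$ and $\varphi_1$ by $-\varphi_1$. Take $x_*\in\Omega$ and a rational $t_1\in(0,T)$ with $y_{u_{\max}}(x_*,t_1)>s_*$.

Write $\Omega=\{l_1>0,\dots,l_p>0\}$ with rational affine functions $l_j$. For positive integers $k,M$, put

$$W(x,t)=M(t_1-t)_+e^{-kt}\big(l_1(x)\cdots l_p(x)\big)^{1/(2p)}.$$

Both $W$ and $W^2$ are nonnegative and concave in $x$, so the Dirichlet heat semigroup $e^{s\Delta}$ does not increase them. Let $\phi$ be a $C^3$ rational spline with $0\le\phi(s)\le s$, $\phi=0$ on $[0,\mu/4]$, and $\phi(s)=s$ for $s\ge\mu/2$. Define

$$\varphi_1=-\phi(W),\qquad\bar u=u_{\max}\mathbf 1_{\{W>\mu\}}.$$

With $g=|u-\bar u|$, the first three terms of the integrand in (4.2) add up to at least $|W-\mu|g$. Also $|\varphi_1R_f|\le CW(Sg)^2$. Thus (4.2) holds for large $k$ and every $M$ once we prove

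$$\int_{Q_1}W(Sg)^2\le\frac Ck\int_{Q_1}|W-\mu|g,\tag{4.3}$$

with $C$ independent of $k$ and $M$.

Split $g=g'+g''$, where $g''=g\mathbf 1_{\{|W-\mu|<\mu/2\}}$. The function $Sg'$ is bounded, and $W(t)\le e^{-k(t-s)}W(s)$ for $t\ge s$. Hence

$$\int_{Q_1}W(Sg')^2\le C\int_{Q_1}WSg'\le\frac Ck\int_{Q_1}Wg'\le\frac{3C}k\int_{Q_1}|W-\mu|g'.$$

For $g''$ we use duality. Let $0\le\eta\in L^2(Q_1)$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator in $x$, which dominates the heat semigroup. For $t>s$, Hölder's inequality gives

$$e^{(t-s)\Delta}\big(\sqrt{W(t)}\,\eta(t)\big)\le\big(e^{(t-s)\Delta}W(t)^2\big)^{1/4}\big(e^{(t-s)\Delta}\eta(t)^{4/3}\big)^{3/4}\le\sqrt{W(s)}\,\big(\mathcal M[\eta(t)^{4/3}]\big)^{3/4}.$$

The operator $\mathcal M$ is bounded in $L^{3/2}$, and $W\le3\mu/2$ where $g''\ne0$. Consequently,

$$\int_{Q_1}\eta\sqrt W\,Sg''\le C\|\eta\|_{L^2(Q_1)}\Big\|\int_0^{t_1}g''\,dt\Big\|_{L^2(\Omega)}.$$

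Where $|W-\mu|<\mu/2$ we have $-\partial_tW\ge k\mu/2$. For fixed $x$ and $s<\mu/2$, the set $\{t:|W-\mu|\le s\}$ therefore has length at most $4s/(k\mu)$. Ordering pairs of times by the value of $|W-\mu|$, we find

$$\Big(\int_0^{t_1}g''\,dt\Big)^2\le2\int_0^{t_1}g''(t)\int_{\{|W(t')-\mu|\le|W(t)-\mu|\}}g''(t')\,dt'\,dt\le\frac Ck\int_0^{t_1}|W-\mu|g''\,dt.$$

This proves (4.3). Fix $k$ accordingly.

As $M\to\infty$, $\bar u\to u_{\max}$ pointwise on $Q_1$. Thus $\bar y(x_*,t_1)>s_*$ for some $M$, and $\bar y(x_*,t_0)>s_*$ for a rational $t_0$ slightly larger than $t_1$. The function $\bar y(\cdot,t_0)$ vanishes on $\partial\Omega$, so it takes all values in $(0,s_*]$. Since $\mu|f''(0)|<1$, we obtain (4.1). □

After replacing $(y,u)$ by $(-y,-u)$ in the whole problem if necessary, we may assume $a(x'',t_0)<0$. By interior regularity [8], $a$ is locally Lipschitz in $Q_2$.

### 4.2 A Model Problem

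Let $\Gamma$ be the heat kernel of $\mathbb R^d$, extended by zero for $t\le0$. For a function $g$ supported in $Q$, let $\mathcal Gg$ be the restriction of $\Gamma*|g|$ to $Q$. Then $S|g|\le\mathcal Gg$ and $\mathcal G\mathcal Gg\le T\mathcal Gg$. If $g$ is uniformly bounded and $m=\|g\|_1$, then

$$\|\mathcal Gg\|_{8/5}\le Cm,\qquad\|\mathcal Gg\|_\infty\le Cm^{2/(d+2)},\qquad\int_Q\mathcal Gg\,\mathcal Gg'\le Cm^\vartheta\|g'\|_1,\tag{4.4}$$

where $\vartheta=\frac{15}{4(d+2)}\ge\frac34$. The first and third bounds follow from Young's inequality, since $\Gamma\in L^q(\mathbb R^d\times(0,T))$ for $q<1+2/d$. For the third, apply it twice with $1/q=1-\vartheta/2$. The second follows by splitting the time integral at the lag $m^{2/(d+2)}$.

We reduce from the following problem.

**(IS)** We are given at most $n$ points $x_i\in\mathbb Z^2$ with $|x_i|\le n$, whose mutual distances lie in $[4,5]\cup[\sqrt{32},\infty)$. Two points are adjacent if their distance is at most $5$. Compute the size $\alpha$ of a largest independent set.

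This problem is NP-hard by the argument of [5], which we recall. The independent set problem is NP-hard for planar graphs of maximum degree three [6]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [14]. Magnify the drawing by $20$. Place points at spacing $5$ along the paths, except on one grid segment of each path, where the spacing is $4$. The distance condition then holds. Each edge receives an even number $2j$ of interior points, which increases the independence number by exactly $j$.

We regard the $x_i$ as points of $\mathbb R^d$. Since $n$ is only an upper bound, we may take it as large as we wish. Set

$$D=34\big\lceil(\log_2n)^{1/2}\big\rceil,\qquad\gamma=e^{-D^2/28}.$$

Then $\gamma\ge n^{-C}$ and $e^{-D^2/26}\le\gamma n^{-3}$.

Let $H(s)$ equal $1$ for $s\le0$, $(1-s^2)^2$ for $0\le s\le1$, and $0$ for $s\ge1$. The function

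$$\zeta(x,t)=H(|t|-1)\prod_{j=1}^dH(|x^{(j)}|-1)$$

equals $1$ exactly on $B=[-1,1]^{d+1}$. Let $\zeta_i$ and $B_i$ be the translates of $\zeta$ and $B$ by $(Dx_i,0)$, and put $Z=\sum_i\zeta_i$.

For $0\le v\le u_{\max}$ supported in $B$, define

$$q(v)=\frac12\int_{\mathbb R^{d+1}}\big[\kappa_0H(|t-100|-1)-\zeta\big](\Gamma*v)^2.$$

Fix a rational $\kappa_0\in(0,1)$ so small that $q(u_{\max}\mathbf 1_B)<0$.

Let $V$ be the set of functions $0\le v\le u_{\max}$ supported in $\bigcup_iB_i$, and write $m_i=\int_{B_i}v$. The model energy on $V$ is

$$E_\lambda(v)=\lambda\int v+\frac12\int_{\mathbb R^{d+1}}\omega\,(\Gamma*v)^2,\qquad\omega(x,t)=\kappa_0\zeta(x/n^2,t-100)-Z(x,t).$$

For a set $\mathcal A$ of indices, let $\operatorname{val}(\mathcal A)$ be $|\mathcal A|$ minus the number of adjacent pairs in $\mathcal A$. Removing one point of each such pair shows that $\operatorname{val}(\mathcal A)\le\alpha$.

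**Lemma 4.3.** *There are constants $C$ and $m_0>0$, with $m_0$ rational, such that for large $n$ some $\lambda_*\in(0,C]$ has the following properties.*

(A) *There is $v^*\in V$ with $m_0\le\int v^*\le Cn$ and $E_{\lambda_*}(v^*)\le-\gamma\alpha+C\gamma/n$.*

(B) *If $v\in V$ and $\{i:m_i>2m_0\}\subset\mathcal A\subset\{i:m_i>m_0\}$, then $E_{\lambda_*}(v)\ge-\gamma\operatorname{val}(\mathcal A)-C\gamma/n$.*

*Proof.* As in (4.4), $|q(v)|\le C(\int v)^{1+2/(d+2)}$. Hence the continuous function $\lambda\mapsto\inf_v[\lambda\int v+q(v)]$ vanishes for large $\lambda$. By the choice of $\kappa_0$, it is negative at some fixed $\lambda_1>0$. For large $n$, it therefore equals $-\gamma$ at some $\lambda_*\in[\lambda_1,C]$. Choose $m_0$ such that $\lambda_1\int v+q(v)\ge0$ whenever $\int v\le2m_0$.

Let $v\in V$ and $v_i=v\mathbf 1_{B_i}$. On the support of $\zeta_j$ with $j\ne i$, we have $\Gamma*v_i\le Ce^{-(4D-6)^2/12}\le e^{-D^2}$. Replacing $\zeta(x/n^2,t-100)$ by $H(|t-100|-1)$ changes the energy by $O(e^{-cn^4})$. Identifying $v_i$ with its translate to $B$ in the argument of $q$, we obtain

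$$E_{\lambda_*}(v)=\sum_i[\lambda_*m_i+q(v_i)]+\sum_{i<j}I_{ij}+O(n^2e^{-D^2}),$$

where, by the semigroup property,

$$I_{ij}=\kappa_0\iiint H(|t-100|-1)\,\Gamma(\xi-\xi',2t-s-s')\,v_i(\xi,s)v_j(\xi',s')\ge0.$$

In this integral, $2t-s-s'\in[194,206]$, and $|\xi-\xi'|$ differs from $D|x_i-x_j|$ by less than $4$. Since $25/776<1/30$ and $32/824>1/26$, for large $n$ we get

$$I_{ij}\ge m_im_je^{-D^2/30}\ \text{ for adjacent points},\qquad I_{ij}\le e^{-D^2/26}\le\gamma n^{-3}\ \text{ otherwise}.$$

For (A), place a profile with $\lambda_*\int v+q(v)\le-\gamma+\gamma/n^2$ at each point of a largest independent set. Such a profile has mass greater than $2m_0$.

For (B), each index in $\mathcal A$ contributes at least $-\gamma$, and each other index contributes at least $0$. Each adjacent pair in $\mathcal A$ contributes at least $m_0^2e^{-D^2/30}\ge\gamma$. □

### 4.3 Construction of the Targets

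Let $L$ be a large integer, to be fixed at the end. Set

$$r_0=n^{-4L},\qquad\theta=r_0^{3/4},\qquad r_1=n^4r_0.$$

The target will depend on two parameters,

$$r\in[r_0,nr_0],\qquad|\lambda|\le1/r_0.\tag{4.5}$$

We write $X\lesssim X'$ or $X=\tilde O(X')$ if $|X|\le n^CX'$ for all large $n$, with $C$ independent of $L$, of the parameters, and of the instance. The unit of energy is $\varepsilon_r=\theta r^{d+6}$.

By (4.1), there is a rational point $x_0$ on the segment $[x',x'']$ such that $p_0=(x_0,t_0)$ satisfies

$$|1+\mu(1-\theta)a(p_0)|\le r_0.\tag{4.6}$$

Let $t_2=(t_1+t_0)/2$ and $t_3=(t_0+T)/2$. Let $\rho>0$ be a small rational number depending only on the fixed data, and let $U$ be the Euclidean ball of radius $2\rho$ around $p_0$. For small $\rho$, it lies in a fixed compact subset of $\Omega\times(t_2,t_3)$. Define

$$\chi(p)=H\big((|p-p_0|-\theta)/\rho\big).$$

For a function $g$ on $\mathbb R^{d+1}$, write $g^r(x,t)=g((x-x_0)/r,(t-t_0)/r^2)$, and let $B_i^r$ be the correspondingly rescaled cubes. For large $L$ and $n$, the function $\chi$ is supported in $U$ and equals $1$ on the support of $\omega^r$. Put

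$$\psi=(1-\theta)\chi-\theta\omega^r,\qquad\varphi=\varphi_1-\mu\psi+\theta r^4\lambda Z^r,$$

$$y_d=\bar y+\partial_t\varphi+\Delta\varphi-f'(\bar y)\varphi.\tag{4.7}$$

Then $\varphi$ is the adjoint state of $\bar u$. Moreover, $0\le\psi\le1$, with $\psi=1$ exactly on the sets $B_i^r$. The rescaled terms contribute

$$\tilde O(\theta r^{-2}r^{(d+2)/3})=\tilde O(r^{1/12})$$

to $\|y_d\|_3$. Thus, once $\rho$ is fixed, all these targets satisfy $\|y_d\|_3\le R_0-1$ for a constant $R_0$.

The weight of the quadratic term of the cost will be

$$w=1+\mu a\psi=w_0-\mu a\theta\omega^r,\qquad w_0=(1-\chi)+\chi\,[1+\mu(1-\theta)a].$$

Let $\delta(x,t)=|x-x_0|+|t-t_0|^{1/2}$. By (4.6) and the Lipschitz continuity of $a$,

$$w_0=1\ \text{ outside }U,\qquad-C(\delta+r_0)\le w_0\le C_\rho(\delta+r_0),\tag{4.8}$$

where $C$ does not depend on $\rho$.

Let $G(p;p')$ be the Dirichlet Green function of $\partial_t-\Delta+f'(\bar y)$ with source $p'$, and let $G_0=G(\cdot\,;p_0)$. By comparison, $G$ lies between two positive multiples of the Dirichlet heat kernel. In particular, $G_0\le C\delta^{-d}$.

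Suppose that $u_1\in U_{\rm ad}$ vanishes on $Q_2$. Put $z_1=y_{u_1}-\bar y$ and $\nu=\|z_1\|_{L^2(Q_2)}$. On $Q_2$, the function $z_1$ solves a homogeneous linear equation, so parabolic smoothing gives

$$\nu+\|z_1\|_{L^\infty(\Omega\times(t_2,T))}\le C\|z_1\|_{L^2(\Omega\times(t_1,t_2))}\le C\nu.\tag{4.9}$$

The interaction between $u_1$ and a mass $m$ placed near $p_0$ is described by

$$\mathcal F(u_1,m)=J_1(u_1)+\frac12\int_{Q_2\cap\{\delta>r_1\}}w_0(z_1+mG_0)^2.$$

It does not depend on $r$ or $\lambda$.

**Lemma 4.4.** *Let $\rho$ be small and $n$ large. If $d=2$, then $\mathcal F(u_1,m)\ge c(\nu^2+m^2)$ and $\mathcal F(\bar u,m)\le Cm^2$, with $c,C>0$ independent of $n$. If $d=3$, then $\mathcal F(u_1,m)\ge-nm^2$ and $\mathcal F(\bar u,m)\le nm^2$.*

*Proof.* The function $G_0$ vanishes for $t<t_2$, and its norm in $L^2(\Omega\times(t_3,T))$ is bounded below. Together with (4.9), this gives

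$$\int_{Q_2\setminus U}(z_1+mG_0)^2\ge c(\nu^2+m^2),$$

with $c$ independent of $\rho$. On $U$ we have $\delta\le C\sqrt\rho$. By (4.8), the negative part of the remaining integral is at most

$$C\sqrt\rho\,\nu^2+Cm^2\int_{r_1}^{C\sqrt\rho}s^{2-d}\,ds.$$

The last integral is $O(\sqrt\rho)$ if $d=2$, and $O(L\log n)$ if $d=3$. Since $J_1\ge0$, the lower bounds follow. For $u_1=\bar u$ we have $J_1=0$ and $z_1=0$, and the upper bounds follow from (4.8) by the same integration. □

Define $F(m)=\inf_{u_1}\mathcal F(u_1,m)$ if $d=2$, and $F(m)=m^2$ if $d=3$. In the first case, $F$ is a quadratic polynomial plus a finite concave function on $\mathbb R$. Hence, in both cases, $F$ is continuous and

$$c_Fm^2\le F(m)\le C_Fm^2,\tag{4.10}$$

with positive constants independent of $n$.

### 4.4 Comparison with the Model Problem

For $u\in U_{\rm ad}$, let $v_u\in V$ be defined by $(v_u)^r=u^+\mathbf 1_{\bigcup_iB_i^r}$. For $v\in V$, set

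$$\mathcal E(v)=\varepsilon_rE_\lambda(v)+F\Big(r^{d+2}\int v\Big).$$

**Lemma 4.5.** *For small $\rho$ and large $L$, the targets* (4.7) *have the following properties.*

(A) *If $J(u)\le J(\bar u)+\varepsilon_r$, then $J(u)-J(\bar u)\ge\mathcal E(v_u)-\tilde O(\varepsilon_rr^{1/8})$.*

(B) *For every $v\in V$, we have $J^*-J(\bar u)\le\mathcal E(v)+\tilde O(\varepsilon_rr^{1/8})$.*

*Proof.* Write $u_j=u\mathbf 1_{Q_j}$, $z_1=y_{u_1}-\bar y$, $z_2=y_u-y_{u_1}$, $z=z_1+z_2$ and $m=\|u_2\|_1$. Then $|z_2|\le C\mathcal Gu_2$. By (2.2),

$$J(u)-J(\bar u)=J_1(u_1)+\Pi+\theta r^4\lambda\int_{Q_2}Z^ru+\int_{Q_2}\Big[\frac12z^2-\varphi R_f\Big],\tag{4.11}$$

where

$$\Pi=\mu\int_{Q_2}(|u|-\psi u)\ge\mu\int_{Q_2}(1-\psi)|u|.$$

*Step 1: localization.* We show that the hypothesis of (A) implies

$$m\lesssim r^{d+2},\qquad\nu\lesssim r^{31/8}.\tag{4.12}$$

On $Q_2$ we have $\frac12z^2\ge\frac\rho2z_1^2-\rho z_2^2$ and $|\varphi R_f|\le C(z_1^2+z_2^2)\mathbf 1_U$. By (4.9) and (4.4),

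$$\int_Uz_1^2\le C\rho^3\nu^2,\qquad\int_Uz_2^2\le C|U|^{3/8}m\le C\rho m,\qquad\|z_2\|^2\le Cm^{1+\vartheta}.$$

For small $\rho$, (4.11) and (4.2) therefore give

$$\Pi+\frac\rho4\nu^2\le\varepsilon_r+\theta r^4|\lambda|m+Cm\min\{\rho,m^\vartheta\},\tag{4.13}$$

with $C$ independent of $\rho$. On the other hand, for every $s>0$,

$$\Pi\ge\mu s\big(m-C|\{1-\psi<s\}|\big).\tag{4.14}$$

If $\theta\le s\le\frac12$, the set in (4.14) is contained in $\{\chi>1-s\}$, hence in a ball of radius $\theta+\rho\sqrt s\le2\rho\sqrt s$. Its measure is then at most $C\rho^3s^{3/2}$.

Take $s=\min\{\frac12,c_0\rho^{-2}m^{2/3}\}$, with $c_0$ small and independent of $\rho$. Suppose that $s\ge\theta$. Then $\Pi\ge\mu sm/2$. Since $\vartheta>2/3$ and $m$ is bounded, we can fix $\rho$ so small that the last term of (4.13) is at most $\mu sm/8$. The preceding term is also at most $\mu sm/8$ for large $n$. Thus $\varepsilon_r\ge\mu sm/4\ge c\theta^{5/2}$, which is false for large $L$ and $n$.

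Hence $s<\theta$, so $m\le C\theta^{3/2}$ and $m^\vartheta\le C\theta^{9/8}$. Now use (4.14) with $s=\theta$. The set $\{1-\psi<\theta\}$ lies in the support of $Z^r$, so

$$\mu\theta(m-Cnr^{d+2})\le\varepsilon_r+\mu\theta m/2.$$

This gives the first bound in (4.12). Then (4.13) yields $\nu^2\lesssim r^{d+2+15/4}$, which gives the second.

*Step 2: removal of the other controls and of the nonlinearity.* In this step and the next, $u$ is any control satisfying (4.12). Put $u_{\rm on}=(v_u)^r$ and $u_{\rm off}=u_2-u_{\rm on}$. Denote their $L^1$ norms by $m_{\rm on}$ and $m_{\rm off}$, and let

$$z_{\rm on}=\int G(\cdot\,;p')u_{\rm on}(p')\,dp'.$$

By (4.4), (4.9) and (4.12), $|z_1|+|z_2|+z_{\rm on}\lesssim r^2$ for $t>t_2$. At these times, the coefficient in equation (2.1) for $z_2$ differs from $f'(\bar y)$ by $\tilde O(r^2)$. Consequently,

$$|z_2-z_{\rm on}|\le C\mathcal Gu_{\rm off}+\tilde O(r^2)\,\mathcal Gu_{\rm on}.$$

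Moreover, $R_f=\frac12az^2+O(|z|^3)$. It follows that the last integral in (4.11) differs from $\frac12\int_{Q_2}w(z_1+z_{\rm on})^2$ by at most

$$C\nu^3+\tilde O(r^{15/4})\nu^2+\tilde O(r^2)\Big(\|\mathcal Gu_2\|^2+\int_{Q_2}|z_1|\mathcal Gu_{\rm on}\Big)+C\int_{Q_2}\mathcal Gu_{\rm off}\,(|z_1|+\mathcal Gu_2).$$

All terms except the last are $\tilde O(r^{d+31/4})=\tilde O(\varepsilon_rr)$.

In the last term, (4.4) gives $\int\mathcal Gu_{\rm off}\,\mathcal Gu_2\lesssim r^{15/4}m_{\rm off}$. To treat the product with $z_1$, split $u_{\rm off}$ at time $t_2$. The later part contributes at most $C\nu m_{\rm off}\lesssim r^{15/4}m_{\rm off}$. The earlier part has mass at most $\Pi/\mu$, because $\psi=0$ there. By (4.4), it contributes at most $C\nu\Pi^{7/8}\le\Pi/4+C\nu^8$. Also, replacing $u$ by $u_{\rm on}$ in the term of (4.11) containing $\lambda$ costs $\tilde O(r^{15/4})m_{\rm off}$.

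It remains to absorb the multiples of $m_{\rm off}$. For $0<s<\theta$, the definition of $\zeta$ gives

$$|\{0<1-\psi<s\}|\le Cnr^{d+2}(s/\theta)^{1/2}.$$

On $\{\psi=1\}$, the integrand of $\Pi$ equals $2\mu|u_{\rm off}|$. Hence

$$s\,m_{\rm off}\le\Pi/\mu+Cnr^{d+2}s(s/\theta)^{1/2}.$$

With $s=n^Cr^{15/4}$, this shows that $\tilde O(r^{15/4})m_{\rm off}\le\Pi/4+\tilde O(\varepsilon_rr^{1/2})$. Altogether,

$$\Big|J(u)-J(\bar u)-J_1(u_1)-\Pi-\varepsilon_r\lambda\int v_u-\frac12\int_{Q_2}w(z_1+z_{\rm on})^2\Big|\le\frac\Pi2+\tilde O(\varepsilon_rr^{1/2}).\tag{4.15}$$

*Step 3: the quadratic term.* For $t\le t_0+102r^2$, the function $z_{\rm on}-\Gamma*u_{\rm on}$ solves the heat equation with right-hand side $\tilde O(r^2)$ and boundary values $\tilde O(e^{-c/r^2})$. It vanishes for $t\le t_0-r^2$, so it is $\tilde O(r^4)$ by the maximum principle.

The support of $\omega^r$ has measure $\tilde O(r^{d+2})$. On it, $-\mu a=1+\tilde O(\theta)$ and $|z_1|\le C\nu$. Rescaling gives

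$$-\int_{Q_2}\mu a\theta\omega^r(z_1+z_{\rm on})^2=\varepsilon_r\int\omega\,(\Gamma*v_u)^2+\tilde O(\varepsilon_r\theta).\tag{4.16}$$

We turn to $w_0$. By (4.8), the region $\{\delta\le r_1\}$ contributes $\tilde O(r^{d+7})=\tilde O(\varepsilon_rr^{1/4})$.

If $\delta(p)>r_1$, then $G(p;\cdot)$ solves the homogeneous adjoint equation in $\{\delta<c\,\delta(p)\}$, for a fixed small $c$, and is bounded there by $C\delta(p)^{-d}$. Interior estimates [8] give

$$|G(p;p')-G_0(p)|\le Cr_1\delta(p)^{-d-1}\qquad\text{for }p'\in\textstyle\bigcup_iB_i^r.$$

Thus $|z_{\rm on}-m_{\rm on}G_0|\le Cm_{\rm on}r_1\delta^{-d-1}$ on $\{\delta>r_1\}$, and both functions vanish for $t<t_2$. Replacing $z_{\rm on}$ by $m_{\rm on}G_0$ in this region therefore costs at most

$$Cm_{\rm on}r_1\int_{Q\cap\{\delta>r_1\}}\delta^{-d}(\nu+m_{\rm on}\delta^{-d})\lesssim r^{d+3}\nu+r^{d+7}\lesssim\varepsilon_rr^{1/8}.$$

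Combining this with (4.15) and (4.16), we obtain

$$\big|J(u)-J(\bar u)-\Pi-\varepsilon_rE_\lambda(v_u)-\mathcal F(u_1,m_{\rm on})\big|\le\frac\Pi2+\tilde O(\varepsilon_rr^{1/8}).\tag{4.17}$$

*Step 4: conclusion.* We have $m_{\rm on}=r^{d+2}\int v_u$. If $d=3$, then $m_{\rm on}^2\lesssim\varepsilon_rr^{1/4}$. Hence (A) follows from Step 1, (4.17) and Lemma 4.4 in both dimensions.

For (B), take $u=u_1+v^r$, so that $\Pi=0$. If $d=3$, choose $u_1=\bar u$. If $d=2$, choose $u_1$ with $\mathcal F(u_1,m_{\rm on})\le F(m_{\rm on})+\varepsilon_rr$. Lemma 4.4 then gives $\nu\lesssim r^4$. In both cases (4.12) holds, and (4.17) proves (B). □

### 4.5 Proof of Theorem 4.1

Since $\gamma\ge n^{-C}$, we can fix $L$ so that the errors in Lemma 4.5, as well as $\varepsilon_rr$, are at most $\varepsilon_r\gamma/n$.

*Step 1: one choice of the parameters reveals $\alpha$.* Take $\lambda_*$ and $v^*$ from Lemma 4.3, and set $s=4C_Fr_0^{d+2}\int v^*$. Let $m_*$ minimize $F(m)-sm$ over $m\ge0$. By (4.10), the minimum is at most $-s^2/(4C_F)$, and hence

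$$s/(4C_F)\le m_*\le s/c_F.$$

Define $r$ and $\lambda$ by

$$r^{d+2}\int v^*=m_*,\qquad\lambda=\lambda_*-\frac s{\theta r^4}.$$

Then $r_0\le r\le Cr_0$ and $|\lambda|\le Cn/\theta$, so (4.5) holds. With $m=r^{d+2}\int v$, we have

$$\mathcal E(v)=\varepsilon_rE_{\lambda_*}(v)+\big[F(m)-sm\big],$$

and the bracket is minimal at $v=v^*$.

Let $J(u)\le J^*+\varepsilon_rr$ for the corresponding target. Lemma 4.5 gives $\mathcal E(v_u)\le\mathcal E(v^*)+3\varepsilon_r\gamma/n$. Therefore

$$E_{\lambda_*}(v_u)\le-\gamma\alpha+C\gamma/n.$$

Let $\hat m_i$ approximate the masses $m_i$ of $v_u$ with error less than $m_0/2$, and put $\mathcal A=\{i:\hat m_i>3m_0/2\}$. By Lemma 4.3 (B), $\operatorname{val}(\mathcal A)\ge\alpha-C/n$. Both $\operatorname{val}(\mathcal A)$ and $\alpha$ are integers, so they are equal for large $n$.

*Step 2: the reduction takes polynomial time.* The control $\bar u$ is a multiple of the indicator of an explicit convex set. By Lemma 3.1, we can approximate $\bar y$ uniformly within any fixed negative power of $n$ in polynomial time. A point satisfying (4.6) is then found by scanning $[x',x'']$.

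The function $\varphi$ is explicit. Its derivatives in (4.7) have polynomial bounds and polynomial Lipschitz constants between polynomially many hyperplanes and two spheres. The positions of the hyperplanes are Lipschitz in $r$, again with a polynomial constant. Hence $y_d$ can be approximated in $L^3(Q)$ by a step function, within any fixed negative power of $n$, in polynomial time. Moreover, $(r,\lambda)\mapsto y_d\in L^3(Q)$ is Hölder continuous with exponent $1/3$ and a polynomial constant.

Suppose that the algorithm of Definition 1 exists for some $R\ge R_0$, and put $\varepsilon=\theta r_0^{d+8}$. Choose a rational grid of polynomial size in the rectangle (4.5), fine enough that every target (4.7) is within $\varepsilon$ of the target of a nearest grid point. At each grid point, do the following.

1. Approximate the target within $\varepsilon$ by a step function. Its norm is at most $R_0$.
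2. Run the algorithm with accuracy $\varepsilon$, obtaining a control $u$.
3. Compute the masses $\hat m_i=r^{-d-2}\int_{B_i^r}u^+$, the set $\mathcal A$, and $\operatorname{val}(\mathcal A)$.

Every value obtained is at most $\alpha$. Changing the target by $2\varepsilon$ changes differences of costs by at most $C\varepsilon$. Thus, at a grid point nearest to the parameters of Step 1, the control is $\varepsilon_rr$-optimal for the target of Step 1. For a sufficiently fine polynomial grid, the masses also have the required accuracy. The largest value obtained is therefore $\alpha$.

This solves (IS) in polynomial time, so $\mathsf P=\mathsf{NP}$. □

## 5 Examples and Consequences

**Power nonlinearities.** Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and take

$$T=1,\qquad u_{\max}=-u_{\min}=1,\qquad y_0(x)=\prod_j\sin(\pi x^{(j)}),\qquad f(y)=y^3.$$

The constants $1$ and $-1$ are a supersolution and a subsolution for every admissible control. Hence $1\in Y\subset[-1,1]$ and $\Lambda=6$. For rational $\mu<1/6$, (P) is solvable in polynomial time on every ball. For rational $\mu>1/6$, it is NP-hard on large balls. With the same data and the nonlinearity $f(y)=|y|y^3$ used in [4, Section 5], the threshold is $1/12$.

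**The discrete problems.** Consider the discretization $(\mathrm P_\sigma)$ of [4] on the meshes of Lemma 3.1, with discrete cost $J_\sigma$ and control projection $\pi_\sigma$. The proof of [4, Theorem 4.2] gives

$$|J_\sigma(u)-J(u)|\le C(h^2+\tau),\qquad J(\pi_\sigma u)\le J(u)+C(h+\tau),$$

uniformly for admissible controls and targets in a ball. Therefore Theorems 3.2 and 4.1, under their respective hypotheses, also apply to the task of solving $(\mathrm P_\sigma)$ globally within $O(h+\tau)$.

Suppose that $\mu\Lambda<1$ and that (P) has a unique global solution $u^*$, satisfying the second-order condition of [3, Theorem 3.1]. Then $J(u)\ge J^*+c\|y_u-y_{u^*}\|^2$ whenever $y_u$ is uniformly close to $y_{u^*}$. By compactness, this applies to all $\varepsilon$-optimal controls for small $\varepsilon$. With $\varepsilon$ of order $h+\tau$, the state error $O(\sqrt{h+\tau})$ of [4, Theorem 4.2] is thus attained by a control computed in polynomial time, without an initial guess.

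**The Tikhonov term.** If $\frac\kappa2\|u\|^2$ is added to $J$ with a fixed rational $\kappa>0$, the problem is solvable in polynomial time for every $\mu$. Indeed, include $\frac\kappa2s^2$ in the definition of $\ell_u$. Strong convexity and Lemma 2.1 give

$$\frac\kappa4\|v-u\|^2\le\int_Q\ell_u(v)+\Psi(u),\qquad J(v)-J(u)\ge\int_Q\ell_u(v)-\Psi(u)-C\|z\|^2.$$

Since $\|z\|_{H^{2,1}(Q)}\le C\|v-u\|$, a sufficiently fine partition satisfies $C\|z-Pz\|^2\le\frac\kappa4\|v-u\|^2$. This proves (2.3). The proof of Theorem 3.2 then applies, with the new control cost in Steps 2 and 3 and the pointwise minimum taken over $[u_{\min},u_{\max}]$.

The hardness in Theorem 4.1 thus disappears if the equation is made linear, if the sparsity term is dropped, or if a fixed Tikhonov term is added.
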